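# Three Signals Force Almost Full Revelation in Zero-Sum Multi-Sender Persuasion, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-sender persuasion in which each sender has far fewer signals than there are states. Logarithmically many senders are known to suffice for a fully revealing equilibrium to *exist*. We ask when competition forces *every* equilibrium to be revealing. Suppose that the senders form camps with zero-sum utilities and that the receiver has strict preferences in each state. With three signals per sender, we prove that the receiver's error probability in every equilibrium decays exponentially in the number of senders per camp divided by the number of states. This holds under every tie-breaking rule, subject to a nondegeneracy condition that is generic and necessary. With two signals the statement fails: in a three-state game, silence remains an equilibrium however many senders compete. We also show that the number of senders required is linear in the number of states, up to a logarithmic factor.

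## 1. Introduction

In Bayesian persuasion (Kamenica & Gentzkow, 2011), an informed sender commits to a way of releasing information in order to steer a receiver's decision. When several senders have opposed interests, one hopes that whatever one side hides, another will disclose. Ravindran & Cui (2022) confirm this for independent senders with zero-sum utilities: outside degenerate cases, every equilibrium reveals the state. Their proof starts from the fact that any sender can reveal the state alone. It therefore needs the number of signals $k$ to be at least the number of states $d$.

Communication is often much coarser. Consider experts retained by the two sides of a dispute. The case has thousands of possible states, but each expert reports only "for", "against" or "undecided". Hossain et al. (2024) study such limited signal spaces. They show by a coding argument that a revealing equilibrium exists with just $1+\lceil\log_k d\rceil$ senders. That equilibrium is stable because each sender is redundant, and it makes no use of the conflict among them. Their result thus suggests a question: *when no sender can say much, does competition still rule out the uninformative equilibria, and how many senders does this take?*

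We answer both parts. For any $k\ge3$, with $m$ senders in each opposing camp, the receiver's error probability in every equilibrium is at most a polynomial factor times $e^{-\Omega(m/d)}$ (Theorem 1). The nondegeneracy condition we use cannot be dropped (Proposition 2). For $k=2$, no number of senders suffices in general (Theorem 3). Finally, almost uninformative equilibria can survive until $m$ is of order $d/k$ (Theorem 4). For a fixed alphabet, forcing revelation therefore takes exponentially more senders than making it possible.

The main difficulty is that a sender who uses all $k$ signals cannot add information without withdrawing what she already sends. Utilities are discontinuous, so even a nearly uninformative policy may be costly to withdraw. We bound this cost by a small multiple of the nonlinearity of the payoffs, and then bound the nonlinearity by the cost. The two bounds force both quantities to be exponentially small.

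### 1.1. Additional Related Work

The closest result is that of Ravindran & Cui (2022). For $k\ge d$, they prove that all equilibria of a zero-sum game are fully revealing exactly when some sender's payoff is nonlinear on each edge of the belief simplex. They also treat senders who may repeat a base experiment arbitrarily often. We borrow their plan of showing that interim payoffs are linear and then examining edges. Their way of obtaining linearity is unavailable when $k<d$.

Gentzkow & Kamenica (2017) study competition with rich signals that can be arbitrarily correlated. Collina et al. (2025) give guarantees for all equilibria when the receiver's utility lies near the convex hull of the senders' utilities. Their benchmark is what a single aligned sender could convey, which here is only $\log_2k$ bits. Teja et al. (2026) study when truthful reporting is an equilibrium. Limited signals with one sender are studied by Dughmi et al. (2016) and Aybas & Turkel (2019).

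Our proof adapts three familiar ideas: the trace–rank inequality (see Alon, 2003), random three-point tests of linearity (Blum et al., 1993), and the shifting technique (Hochbaum & Maass, 1985).

## 2. Model

**Preliminaries.** We use the game of Hossain et al. (2024). There is a set $\Omega$ of $d$ states with a full-support prior $\mu_0$. The receiver has a finite set $\mathcal A$ of at least two actions and a utility $v:\Omega\times\mathcal A\to[0,1]$. We assume throughout that his preferences in each state are strict:
$$\gamma:=\min_{\omega}\min_{a\ne a'}|v(\omega,a)-v(\omega,a')|>0 .$$
Let $a_\omega$ be his optimal action in state $\omega$.

The $n$ senders are divided into $q\ge2$ *camps*, each with at least $m\ge1$ members. Every member of camp $c$ has utility $u_c:\Omega\times\mathcal A\to[-1,1]$, and $\sum_cu_c=0$. Members of a camp act separately. For example, one may take any zero-sum game with $q$ senders and replicate each sender $m$ times.

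**Persuasion.** The senders simultaneously commit to policies $\pi_i:\Omega\to\Delta(\mathcal S)$, where $|\mathcal S|=k$. The signals are independent given the state, so $\boldsymbol\pi(\boldsymbol s|\omega)=\prod_i\pi_i(s_i|\omega)$. The receiver observes the policies and the signals, and takes an action that is optimal for his posterior. His tie-breaking rule may be random and may depend on everything he observes. We write $\bar u_c(\boldsymbol\pi)$ for the resulting expected utility of camp $c$.

**Definition 1 [Equilibrium and Error].** A profile $\boldsymbol\pi$ is a *$\nu$-equilibrium* if no sender can gain more than $\nu$ by changing her policy. It is a *Nash equilibrium (NE)* if this holds with $\nu=0$. Its *error* $\mathrm{err}(\boldsymbol\pi)$ is the probability that the receiver's action differs from $a_\omega$.

Products $x\circ z$, quotients and inequalities of vectors are coordinatewise. We write $\mathbf 1_K$ for the indicator of $K\subseteq\Omega$. For $z\in\mathbb R^\Omega_{\ge0}$, let $a^*(z)$ be the first maximizer of $\sum_\omega z_\omega v(\omega,a)$ in a fixed order on $\mathcal A$. This is only notation, and the receiver may break ties differently.

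Given two states $\omega\neq\omega'$ and masses $\alpha,\beta\ge0$, put $a=a^*(\alpha\mathbf 1_\omega+\beta\mathbf 1_{\omega'})$. Camp $c$'s gain from pooling these masses instead of revealing them is
$$f_c^{\omega\omega'}(\alpha,\beta)=\alpha\,[u_c(\omega,a)-u_c(\omega,a_\omega)]+\beta\,[u_c(\omega',a)-u_c(\omega',a_{\omega'})].$$

**Definition 2 [Contested Game].** The game is *contested* if, whenever $a_\omega\ne a_{\omega'}$, there is a camp $c$ for which $f_c^{\omega\omega'}(1,\cdot)$ is not zero almost everywhere.

This is the edge condition of Ravindran and Cui, restricted to pairs that matter to the receiver and ignoring isolated ties. It holds if for each such pair some camp has $u_c(\omega',a_\omega)\ne u_c(\omega',a_{\omega'})$, so it is generic. To quantify it, let $\kappa$ be the smaller of $1$ and
$$\min_{\omega,\omega':\,a_\omega\ne a_{\omega'}}\ \max_c\ \max_{\lambda\in[1/3,\,2/3]}\left|\int_{\mathbb R}f_c^{\omega\omega'}(1,e^t)\,e^{-\lambda t}\,dt\right| .$$
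Every contested game has $\kappa>0$ (Lemma 1). Neither $\gamma$ nor $\kappa$ depends on the sizes of the camps or on the prior.

## 3. Theoretical Results

We first show that three signals force revelation in large camps. We then show that two signals do not, and that our bound on the size of the camps is nearly optimal.

### 3.1. Three Signals

Hossain et al. (2024) prove that an NE with zero error exists whenever $k^{n-1}\ge\min(d,|\mathcal A|)$ and each state has a unique optimal action. Thus the set of equilibria is nonempty for large camps. Our main theorem controls all of its elements.

**Theorem 1 [Three Signals Force Revelation].** *There is an absolute constant $C$ with the following property. In every contested game with $k\ge3$, under every tie-breaking rule, every $\nu$-equilibrium satisfies*
$$\mathrm{err}(\boldsymbol\pi)\le\frac{C\,qk^2d^3|\mathcal A|}{\kappa\gamma^3}\left[\exp\left(-\frac{m}{C\,q^6k^{12}\,d}\right)+\nu^{1/4}\right].$$

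The proof is in Appendix A.1. Call two states neighbors if the senders jointly do not distinguish them well. A rank argument finds a representative in each camp whose policy barely changes between neighbors. We then cut the state space into cells on which all the representatives' policies are nearly constant.

Within a cell, random three-signal deviations act as a linearity test. Equilibrium gives each representative a one-sided inequality, and the zero-sum condition supplies the other side. The cuts distort the test, but only by a small fraction of the nonlinearity being tested. Hence payoffs are almost linear. In a contested game, this is possible only if states that call for different actions are almost never confused.

The hypothesis on utilities is necessary (proof in Appendix A.2).

**Proposition 2 [Necessity].** *If the game is not contested and $k^{n-1}\ge d$, then under some tie-breaking rule there is an NE with error at least $\min_\omega\mu_0(\omega)$.*

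Consequently, for fixed utilities, prior and $k\ge3$, the worst error over all equilibria and tie-breaking rules tends to zero as $m\to\infty$ if and only if the game is contested.

### 3.2. Two Signals

Binary signals are enough for a revealing equilibrium to exist. They are not enough to exclude the others.

**Theorem 3 [Two Signals Do Not].** *There is a contested game with two camps, three states, six actions and $k=2$ with the following property. For all camp sizes and every tie-breaking rule, it is an NE for every sender to send a constant signal. This NE has error at least $2/3$.*

In the example (Appendix A.3), the receiver ranks three products, and the camps disagree about whether the runner-up should be good or bad. A binary signal moves the belief in two opposite directions. The median of the three expected qualities gains in one direction exactly what it loses in the other. The payoff is therefore nonlinear but affine on every line through the prior, and no binary deviation can exploit it.

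### 3.3. The Number of Senders

The linear dependence on $d$ in Theorem 1 cannot be improved (proof in Appendix A.4).

**Theorem 4 [Linearly Many Senders Are Needed].** *Let $k\ge2$ and $d\ge(m+1)k$. There is a game with two camps of $m$ senders, $|\mathcal A|=d+1$, $\gamma\ge1/(4d)$ and $\kappa=1$ that has, under every tie-breaking rule, an NE with error $1-m(k-1)/d$.*

Fix $k\ge3$, and consider two-camp games in which $|\mathcal A|$, $1/\gamma$ and $1/\kappa$ are polynomially bounded in $d$. By Theorem 1, $O(d\log d)$ senders per camp make the error of every NE at most $1/d$. By Theorem 4, $\Omega(d)$ are needed even to guarantee error at most $1/2$. The same games have an NE with zero error already with $O(\log d)$ senders.

## 4. Discussion

Zero-sum competition can inform the receiver even when no individual sender can. Three signals each are enough, at the price of a nearly linear number of senders. Between logarithmically and linearly many senders, fully revealing and almost uninformative equilibria can coexist.

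Several questions remain. Theorem 1 gives exponentially small error, and we do not know whether the error becomes exactly zero at some finite $m$. Its constants are large and unoptimized, and Theorem 4 suggests that the true requirement decreases with $k$. The game in Theorem 3 relies on an exact symmetry, so two signals might suffice for generic games. Finally, like Hossain et al., we allow randomized policies but not lotteries over policies.

## A. Proofs

### A.1. Proof of Theorem 1

Fix a $\nu$-equilibrium $\boldsymbol\pi$, and set
$$\varepsilon=\frac1{96qk^3},\qquad M=\frac3\varepsilon,\qquad L=15000\,q^2k^3,\qquad\rho=\frac{\varepsilon}{5L},\qquad T=\frac{\rho^2m}{8d}.$$

#### A.1.1. Pooling Gains and Diffuse Vectors

**Lemma 1.** *We have $|f_c^{\omega\omega'}(\alpha,\beta)|\le(4/\gamma)\min(\alpha,\beta)$. In a contested game, $\kappa>0$.*

*Proof.* Write $f=f_c^{\omega\omega'}$ and assume by symmetry that $\beta\le\alpha$. If $\beta<\gamma\alpha$, the optimal action is $a_\omega$, so $|f|\le2\beta$. Otherwise $|f|\le2(\alpha+\beta)\le4\beta/\gamma$.

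Thus $\hat f(\lambda)=\int f(1,e^t)e^{-\lambda t}dt$ is analytic on $0<\operatorname{Re}\lambda<1$. If it vanishes on $[1/3,2/3]$, it vanishes on the line $\operatorname{Re}\lambda=1/2$. Then $f(1,\cdot)=0$ almost everywhere, by uniqueness of the Fourier transform. ∎

We identify a signal with its vector of probabilities across states. To avoid the receiver's ties, we use random vectors.

Call a bounded random vector $z\ge0$ *diffuse* if, for every $\omega$, the conditional law of $z_\omega$ given the other coordinates has a density on $(0,\infty)$ that is at most $M/t$ at $t$. An atom at zero is allowed, so the zero vector is diffuse. The following facts are immediate.

- **(D1)** If $z$ is diffuse and $x\ge0$ is deterministic, then $x\circ z$ is diffuse. So is the restriction of $z$ to any set of states.
- **(D2)** Independent diffuse vectors on disjoint sets of states concatenate to a diffuse vector.
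- **(D3)** Let $\zeta$ be independent of $w$, with independent coordinates, each uniform on an interval of length at least $\ell$. If $0\le w+\zeta\le M\ell\mathbf 1$, then $w+\zeta$ is diffuse.

An *$r$-split of $t\mathbf 1$* is a tuple of $r$ jointly distributed diffuse vectors whose sum is always $t\mathbf 1$. Since $k\ge3$, every realization of a 3-split of $\mathbf 1$ on $\Omega$ is a feasible policy.

For a Borel function $W$ that is bounded on the unit cube, define the seminorms
$$\|W\|=\sup_z|\mathbb E\,W(z)|,\qquad\operatorname{def}(W)=\sup_{y,z}\big|\mathbb E[W(y+z)-W(y)-W(z)]\big| .$$
The first supremum is over diffuse $z\le\mathbf 1$. The second is over pairs such that $y$, $z$ and $y+z$ are diffuse and $y+z\le\mathbf 1$. We call $\operatorname{def}(W)$ the *defect* of $W$. Note that $\operatorname{def}(W)\le3\|W\|<\infty$.

#### A.1.2. Representatives and Their Payoffs

Let
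$$h_i(\omega,\omega')=1-\sum_s\sqrt{\pi_i(s|\omega)\pi_i(s|\omega')}=\frac12\sum_s\left(\sqrt{\pi_i(s|\omega)}-\sqrt{\pi_i(s|\omega')}\right)^2\in[0,1].$$
Call $\omega$ and $\omega'$ *neighbors* if $\sum_{i=1}^nh_i(\omega,\omega')\le T$. Let $N(\omega)$ be the set of neighbors of $\omega$, which includes $\omega$.

**Lemma 2.** *Every camp contains a sender $i$ such that $|\pi_i(s|\omega)-\pi_i(s|\omega')|\le\rho$ for all signals $s$ and all neighbors $\omega,\omega'$.*

*Proof.* Suppose not, and take $m$ members of an offending camp. Each member $i$ has a signal $s_i$ and neighbors $\omega_i,\omega_i'$ with $\pi_i(s_i|\omega_i)-\pi_i(s_i|\omega_i')>\rho$. Consider the $m\times m$ matrix
$$Q_{ij}=\sqrt{\pi_i(s_i|\omega_j)}-\sqrt{\pi_i(s_i|\omega_j')}.$$
It factors through $\mathbb R^\Omega$, so its rank is at most $d$. Its diagonal entries exceed $\rho/2$, and each column has squared norm at most $2T$. The trace is at most the sum of the singular values. Cauchy–Schwarz therefore gives
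$$m^2\rho^2/4<(\operatorname{tr}Q)^2\le d\,\|Q\|_F^2\le2dmT=m^2\rho^2/4,$$
a contradiction. ∎

Choose such a *representative* $i$ in each camp $c$, and put $x_c^s=\pi_i(s|\cdot)$. For a profile $\boldsymbol s$ of the other $n-1$ signals, put $r^{\boldsymbol s}_\omega=\mu_0(\omega)\boldsymbol\pi_{-i}(\boldsymbol s|\omega)$. Define
$$W_c(z)=\sum_\omega z_\omega\sum_{\boldsymbol s}r^{\boldsymbol s}_\omega\;u_c\big(\omega,\,a^*(r^{\boldsymbol s}\circ z\circ\mathbf 1_{N(\omega)})\big).$$
This would be her payoff from a signal $z$ if the receiver ignored all non-neighbors of the true state. The function $W_c$ is positively homogeneous, and $|W_c(z)|\le\|z\|_\infty$.

In $\sum_sW_c(x_c^s\circ y)$, the weights and actions are determined by the full profile of $n$ signals and do not depend on $c$. Since $\sum_cu_c=0$,
$$\sum_c\sum_sW_c(x_c^s\circ y)=0\qquad\text{for all }y\ge0.\tag{1}$$

**Lemma 3.** *Let $\eta=\nu+2M|\mathcal A|^2d\,e^{1-T}/\gamma$. Every 3-split $(z^1,z^2,z^3)$ of $\mathbf 1$ satisfies*
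$$\mathbb E\sum_jW_c(z^j)\le\bar u_c(\boldsymbol\pi)+3\eta .$$

*Proof.* Every realization is a deviation with true payoff at most $\bar u_c(\boldsymbol\pi)+\nu$. We compare $W_c(z)$ with the true payoff from one of its signals $z$.

Fix $\omega$ and $r=r^{\boldsymbol s}$ with $r_\omega>0$, and let $R=\sum_{\omega'\notin N(\omega)}r_{\omega'}$. The action $a^*(r\circ z\circ\mathbf 1_{N(\omega)})$ is the unique optimum for $r\circ z$ unless some $a\ne a'$ satisfy
$$\Big|\sum_{\omega'\in N(\omega)}r_{\omega'}z_{\omega'}\,[v(\omega',a)-v(\omega',a')]\Big|\le R .$$
Call this event $E$. Given the other coordinates, $E$ confines $z_\omega$ to at most $|\mathcal A|^2/2$ intervals, each of length at most $2R/(\gamma r_\omega)$. By diffuseness, the expected discrepancy in the term $(\omega,\boldsymbol s)$ is at most
$$2r_\omega\,\mathbb E[z_\omega\mathbb 1_E]\le2\min\Big(r_\omega,\frac{M|\mathcal A|^2R}{\gamma}\Big)\le\frac{2M|\mathcal A|^2}{\gamma}\sum_{\omega'\notin N(\omega)}\sqrt{r_\omega r_{\omega'}} .$$
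For non-neighbors,
$$\sum_{\boldsymbol s}\sqrt{r^{\boldsymbol s}_\omega r^{\boldsymbol s}_{\omega'}}=\sqrt{\mu_0(\omega)\mu_0(\omega')}\prod_{j\ne i}\big(1-h_j(\omega,\omega')\big)\le\sqrt{\mu_0(\omega)\mu_0(\omega')}\;e^{1-T}.$$
Finally, $\sum_{\omega,\omega'}\sqrt{\mu_0(\omega)\mu_0(\omega')}\le d$. Each of the three signals thus contributes an expected discrepancy of at most $\eta-\nu$. ∎

#### A.1.3. A Linearity Test with Three Signals

The next lemma treats a set of states on which all the representatives are nearly uninformative.

**Lemma 4.** *Let $K\subseteq\Omega$ be nonempty, and suppose that every $x_c^s$ varies by at most $\varepsilon$ on $K$. Let $W_c|_K$ be the restriction of $W_c$ to vectors supported on $K$. Let $U_c^K$ be the supremum of $\mathbb E\sum_jW_c(z^j)$ over 3-splits of $\mathbf 1_K$, and put $\Gamma_K=\sum_cU_c^K$. Then, for every $c$,*
$$\operatorname{def}(W_c|_K)\le600k^2\,\Gamma_K .$$

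*Proof.* All vectors in this proof are indexed by $K$. Fix $\omega_0\in K$, and put $p_c^s=x_c^s(\omega_0)$ and
$$g_c(z)=\mathbb E\big[W_c(z)-U_c^Kz_{\omega_0}\big].$$
Subtracting a linear term does not affect the defect. By homogeneity,
$$g_c(z^1)+g_c(z^2)+g_c(z^3)\le0\quad\text{for every 3-split of any }t\mathbf 1.\tag{2}$$
This includes 2-splits, by taking $z^3=0$. Let $\sigma_c\in[0,\infty)$ be the least number such that
$$g_c(z^1)+g_c(z^2)\ge-t\sigma_c\quad\text{for every 2-split of any }t\mathbf 1.\tag{3}$$
We omit the index $c$ when only one camp is involved.

*Step 1: longer splits.* We claim that every $r$-split of $t\mathbf 1$ satisfies
$$\sum_{j=1}^rg(z^j)\le(2r+1)\,t\sigma.\tag{4}$$
Assume $t>0$. Let $w$ be uniform on $[0,t]^K$ and independent of the split, and put $w^j=w+z^1+\dots+z^j$. By (D3), both $w^j$ and $2t\mathbf 1-w^j$ are diffuse. Apply (2) to $(z^j,w^{j-1},2t\mathbf 1-w^j)$ and (3) to $(w^j,2t\mathbf 1-w^j)$. This gives
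$$g(z^j)\le g(w^j)-g(w^{j-1})+2t\sigma .$$
Also $g(w+t\mathbf 1)\le-g(t\mathbf 1-w)\le g(w)+t\sigma$. Summing over $j$ proves (4).

*Step 2: using the other camps.* Let $\xi$ be uniform on $[1-\varepsilon,1]^K$. Call a signal $s$ of camp $c$ *frequent* if $p_c^s\ge2\varepsilon$, and *rare* otherwise. For frequent $s$, put
$$b_c^s=(p_c^s+\varepsilon)\mathbf 1-x_c^s\circ\xi .$$
Then $0\le b_c^s\le3\varepsilon\mathbf 1$, and each coordinate is uniform on an interval of length at least $\varepsilon^2$. By (D3), both $b_c^s$ and $3\varepsilon\mathbf 1-b_c^s$ are diffuse.

Let $y,y'$ be any diffuse vectors with $y+y'=\xi$. For frequent $s$, (2) gives
$$\Delta_c^s:=-g_c(x_c^s\circ y)-g_c(x_c^s\circ y')-g_c(b_c^s)\ge0 .$$
To bound these numbers from above, fix a camp and consider the following vectors:

- $x^s\circ y$ and $x^s\circ y'$ for each rare $s$;
- $3\varepsilon\mathbf 1-b^s$ for each frequent $s$;
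- $\mathbf 1-\xi$.

There are at most $2k+1$ of them, and all are diffuse. Since $\sum_sx^s=\mathbf 1$ and $\sum_sp^s=1$, their sum is $t\mathbf 1$ with $t=\sum_s\min(p^s,2\varepsilon)\le2k\varepsilon$.

By (3), $-g(b^s)\le g(3\varepsilon\mathbf 1-b^s)+3\varepsilon\sigma$. Also $-g(\mathbf 1-\xi)\le\varepsilon\sigma/2$, because $\mathbf 1-\xi$ has the same law as its complement in $\varepsilon\mathbf 1$. Hence (4) yields
$$\sum_{s\text{ rare}}\big[g(x^s\circ y)+g(x^s\circ y')\big]-\sum_{s\text{ frequent}}g(b^s)\le\Big(2k(4k+3)+3k+\tfrac12\Big)\varepsilon\sigma\le12k^2\varepsilon\sigma .$$
On the other hand, (1) gives
$$\sum_c\sum_s\big[g_c(x_c^s\circ y)+g_c(x_c^s\circ y')\big]=-\Gamma_K\,\mathbb E\,\xi_{\omega_0}=-(1-\varepsilon/2)\Gamma_K .$$
Sum the first display over the camps and subtract the second. We obtain
$$0\le\sum_c\sum_{s\text{ frequent}}\Delta_c^s\le B:=(1-\varepsilon/2)\Gamma_K+12k^2\varepsilon\sum_c\sigma_c.\tag{5}$$
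In particular $B\ge0$, and each $\Delta_c^s$ is at most $B$, for every choice of $y,y'$.

*Step 3: bounding $\sigma_c$.* Fix a camp and a signal $s$ with $p^s\ge1/k$. This signal is frequent. Put $H=x^s\circ\xi$, $b=b^s$, $P=p^s+\varepsilon\le2$ and $\theta=1/(2k)$. Then $H+b=P\mathbf 1$ and $H\ge(p^s-2\varepsilon)\mathbf 1\ge\theta\mathbf 1$.

Let $z\le\theta\mathbf 1$ be diffuse and independent of $\xi$. The vectors $y=z/x^s$ and $y'=\xi-y$ are diffuse by (D1) and (D3). Thus $H-z=x^s\circ y'$ is diffuse, and (5) gives
$$g(z)+g(H-z)+g(b)\ge-B.\tag{6}$$
If $(z,z')$ is a 2-split of $\theta\mathbf 1$, taken independent of $\xi$, then $(H-z,H-z',2b)$ is a 3-split of $(2P-\theta)\mathbf 1$. Adding (6) for $z$ and $z'$ and using (2), we find $g(z)+g(z')\ge-2B$. Hence $\sigma_c\le4kB$ for every camp.

By the choice of $\varepsilon$, the last term in the definition of $B$ is now at most $48qk^3\varepsilon B=B/2$. Therefore
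$$\Gamma_K\ge0,\qquad B\le2\Gamma_K,\qquad\sigma_c\le8k\Gamma_K .$$

*Step 4: the defect.* Let $z$, $z'$ and $z+z'\le\theta\mathbf 1$ be diffuse, with $(z,z')$ independent of $\xi$. Apply (6) to $z+z'$, and (4) to the 4-split $(z,z',H-z-z',b)$ of $P\mathbf 1$. This gives
$$g(z)+g(z')-g(z+z')\le B+18\sigma .$$
Next apply (6) to $z$ and to $z'$, and (4) to the 4-split $(z+z',H-z,H-z',2b)$ of $2P\mathbf 1$. This gives
$$g(z+z')-g(z)-g(z')\le2B+36\sigma .$$
Both right-hand sides are at most $300k\Gamma_K$. Dividing by $\theta$ proves the lemma. ∎

#### A.1.4. Cutting the State Space

Call $W$ *local* if $W=\sum_\omega W_\omega$, where each $W_\omega$ is Borel, is bounded on the unit cube, depends only on the coordinates in $N(\omega)$, and vanishes when $z_\omega=0$. The payoffs $W_c$ are local. For a partition $\mathcal K$ of $\Omega$, let $K(\omega)$ be the cell containing $\omega$, and put
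$$W^{\mathcal K}(z)=\sum_{K\in\mathcal K}W(z\circ\mathbf 1_K)=\sum_\omega W_\omega(z\circ\mathbf 1_{K(\omega)}).$$
This function is again local. Let $\Lambda=\sum_c\operatorname{def}(W_c)$.

**Lemma 5.** *There is a partition $\mathcal K$ such that every $x_c^s$ varies by at most $\varepsilon$ on each cell, and*
$$\sum_c\|W_c-W_c^{\mathcal K}\|\le4qk\Lambda/L .$$

*Proof.* First consider one function $\varphi=x_c^s$ and one local function $W$. Let $\Theta=\{5\rho,10\rho,\dots\}\cap(0,1]$. For a threshold $\tau\in\Theta$, put
$$I_\tau(z)=W(z)-W(z\circ\mathbf 1_{\{\varphi<\tau\}})-W(z\circ\mathbf 1_{\{\varphi\ge\tau\}}).$$
The term $W_\omega$ contributes to $I_\tau$ only if $N(\omega)$ meets both sides of $\tau$. By Lemma 2, $\varphi$ varies by at most $2\rho$ on $N(\omega)$. Thus $I_\tau$ depends only on the coordinates in the slab $\{|\varphi-\tau|\le2\rho\}$. These slabs are disjoint, and each $N(\omega)$ is cut by at most one threshold.

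A subset $\Theta'\subseteq\Theta$ divides $[0,1]$ into intervals, whose preimages under $\varphi$ form a partition $\mathcal K'$. Let $J$ be the union of the preimages of the even-numbered intervals. Each $N(\omega)$ meets the preimages of at most two intervals, and these are consecutive. Checking each $W_\omega$ separately gives
$$\sum_{\tau\in\Theta'}I_\tau(z)=W(z)-W^{\mathcal K'}(z)=W(z)-W(z\circ\mathbf 1_J)-W(z\circ\mathbf 1_{\Omega\setminus J}).\tag{7}$$

Now choose any diffuse $z^\tau\le\mathbf 1$ for each $\tau\in\Theta$. Concatenate independent copies of their restrictions to the respective slabs, and put zero elsewhere. The result is diffuse by (D1) and (D2). By (7), $|\sum_{\tau\in\Theta'}\mathbb E\,I_\tau(z^\tau)|\le\operatorname{def}(W)$ for every $\Theta'$. Treating the positive and negative terms separately and taking suprema, we get
$$\sum_{\tau\in\Theta}\|I_\tau\|\le2\operatorname{def}(W).$$

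Sum this inequality over the $q$ payoffs, and divide the thresholds $5\rho j$ into $L$ classes according to $j\bmod L$. Some class $\Theta'$ contributes at most $2\Lambda/L$. Its intervals have length at most $5\rho L=\varepsilon$. By (7), its partition satisfies $\sum_c\|W_c-W_c^{\mathcal K'}\|\le2\Lambda/L$. The new local functions $W_c^{\mathcal K'}$ therefore have total defect at most $(1+6/L)\Lambda$.

Perform this operation for each of the $qk$ functions $x_c^s$ in turn, always on the current local functions. The effect is to cut along the common refinement $\mathcal K$ of the partitions obtained. The total defect never exceeds $(1+6/L)^{qk}\Lambda\le2\Lambda$, so each step costs at most $4\Lambda/L$. ∎

#### A.1.5. Completing the Proof

*The defect is small.* Take $\mathcal K$ from Lemma 5, and put $\delta=4qk\Lambda/L$. Independent 3-splits on the cells concatenate to a 3-split on $\Omega$. Lemma 3 thus gives
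$$\sum_{K}U_c^K\le\bar u_c(\boldsymbol\pi)+3\eta+3\|W_c-W_c^{\mathcal K}\| .$$
Since $\sum_c\bar u_c(\boldsymbol\pi)=0$, we get $\sum_K\Gamma_K\le3q\eta+3\delta$. By (D1), $\operatorname{def}(W_c^{\mathcal K})\le\sum_K\operatorname{def}(W_c|_K)$. Lemma 4 now yields
$$\Lambda\le600qk^2(3q\eta+3\delta)+3\delta\le1800q^2k^2\eta+\frac{7212\,q^2k^3}{L}\,\Lambda .$$
The last coefficient is less than $1/2$, and $\Lambda$ is finite. Hence
$$\Lambda\le3600\,q^2k^2\eta.\tag{8}$$

*States are rarely confused.* Fix states with $a_\omega\ne a_{\omega'}$, and define their overlap
$$\operatorname{ov}(\omega,\omega')=\sum_{\boldsymbol s\in\mathcal S^n}\min\big(\mu_0(\omega)\boldsymbol\pi(\boldsymbol s|\omega),\ \mu_0(\omega')\boldsymbol\pi(\boldsymbol s|\omega')\big).$$
If they are not neighbors, then $\operatorname{ov}(\omega,\omega')\le\prod_i(1-h_i(\omega,\omega'))\le e^{-T}$.

Suppose they are neighbors. Choose $c$ and $\lambda\in[1/3,2/3]$ such that $f=f_c^{\omega\omega'}$ has $|\hat f(\lambda)|\ge\kappa$. Use the vectors $r^{\boldsymbol s}$ of camp $c$'s representative. Both $N(\omega)$ and $N(\omega')$ contain the two states, so
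$$W_c(\alpha\mathbf 1_\omega+\beta\mathbf 1_{\omega'})-W_c(\alpha\mathbf 1_\omega)-W_c(\beta\mathbf 1_{\omega'})=\sum_{\boldsymbol s}f(\alpha r^{\boldsymbol s}_\omega,\beta r^{\boldsymbol s}_{\omega'}).$$
Let $\Psi(t)$ be the expectation of this quantity at $(\alpha,\beta)=(\zeta,e^t\zeta')$, where $\zeta,\zeta'$ are independent and uniform on $[0,1]$. The definition of the defect and Lemma 1 give, respectively,
$$|\Psi(t)|\le\Lambda\max(1,e^t),\qquad|\Psi(t)|\le(4/\gamma)\min(1,e^t).$$
Their geometric mean with weights $1/4$ and $3/4$ gives $|\Psi(t)|e^{-\lambda t}\le(4/\gamma)\Lambda^{1/4}e^{-|t|/12}$. The integral of this bound is $96\Lambda^{1/4}/\gamma$.

By homogeneity, $\int f(\alpha,e^t\beta)e^{-\lambda t}dt=\alpha^{1-\lambda}\beta^\lambda\hat f(\lambda)$. Lemma 1 justifies Fubini's theorem, so
$$\int\Psi(t)e^{-\lambda t}dt=\frac{\hat f(\lambda)}{(2-\lambda)(1+\lambda)}\sum_{\boldsymbol s}(r^{\boldsymbol s}_\omega)^{1-\lambda}(r^{\boldsymbol s}_{\omega'})^\lambda .$$
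The denominator is at most $9/4$. Omitting the representative's signal can only increase the overlap, so
$$\operatorname{ov}(\omega,\omega')\le\sum_{\boldsymbol s}(r^{\boldsymbol s}_\omega)^{1-\lambda}(r^{\boldsymbol s}_{\omega'})^\lambda\le\frac{216\,\Lambda^{1/4}}{\kappa\gamma}.$$

*The error.* For a full signal profile $\boldsymbol s$, put $p_\omega=\mu_0(\omega)\boldsymbol\pi(\boldsymbol s|\omega)$. If an action other than $a_\omega$ is optimal after $\boldsymbol s$, comparing it with $a_\omega$ gives $\gamma p_\omega\le\sum_{\omega':a_{\omega'}\ne a_\omega}p_{\omega'}$. Since $\gamma\le1$, this implies
$$\gamma p_\omega\le\sum_{\omega':\,a_{\omega'}\ne a_\omega}\min(p_\omega,p_{\omega'}).$$
Summing over all such pairs $(\omega,\boldsymbol s)$, we obtain
$$\mathrm{err}(\boldsymbol\pi)\le\frac{d^2}{\gamma}\max\Big(e^{-T},\ \frac{216\,\Lambda^{1/4}}{\kappa\gamma}\Big).$$
By (8), $\Lambda=O(q^3k^5|\mathcal A|^2d/\gamma)\cdot(e^{-T}+\nu)$. Also, $T$ is an absolute constant times $m/(q^6k^{12}d)$. Theorem 1 follows. ∎

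### A.2. Proof of Proposition 2

Take $\omega,\omega'$ with $a_\omega\ne a_{\omega'}$ such that every $f_c^{\omega\omega'}(1,\cdot)$ vanishes almost everywhere. Call an action *essential* if it is uniquely optimal on an open interval of beliefs supported on $\{\omega,\omega'\}$. Since $\gamma>0$, distinct actions give distinct affine payoff functions on this edge. Every belief on the edge therefore has an essential optimal action. Let the receiver break ties in favor of these actions.

On the interval of an essential action $a$, the function $f_c^{\omega\omega'}(1,\cdot)$ is affine and vanishes. Hence $u_c(\omega,a)=u_c(\omega,a_\omega)$ and $u_c(\omega',a)=u_c(\omega',a_{\omega'})$ for all $c$.

Partition $\Omega$ into $\{\omega,\omega'\}$ and singletons. Following the coding idea of Hossain et al. (2024), assign to the classes distinct words of $\{\boldsymbol s\in\mathbb Z_k^n:\sum_is_i=0\}$, and let each sender send her coordinate. Any $n-1$ signals identify the class. Thus every camp receives its full-information payoff, both on path and after any unilateral deviation, and the profile is an NE. The receiver's action has the same distribution in $\omega$ and $\omega'$, so the error is at least $\min(\mu_0(\omega),\mu_0(\omega'))$. ∎

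### A.3. Proof of Theorem 3

There are three products. The state is their vector of qualities $\omega=(\omega_1,\omega_2,\omega_3)$, drawn uniformly from
$$(0,1,3),\qquad(3,0,1),\qquad(1,3,0).$$
An action is a ranking $(j_1,j_2,j_3)$ of the products. The utilities are
$$v=\frac{2\omega_{j_1}+\omega_{j_2}}7,\qquad u_1=-u_2=\frac{\omega_{j_2}}3 .$$
In each state, $7v$ takes the six values $1,2,3,5,6,7$, so $\gamma=1/7$. The three states have different optimal actions.

By the rearrangement inequality, every optimal ranking sorts the products by posterior mean quality. Under any tie-breaking rule, camp 1's expected payoff at a posterior is therefore one third of the median of these means.

The sum of any two distinct states is a permutation of $(1,3,4)$ and has median $3$, while each state has median $1$. Thus $f_1^{\omega\omega'}(1,1)=1/3$. The median is continuous, so $f_1^{\omega\omega'}$ is continuous and the game is contested.

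Suppose all senders send a constant signal, and one deviates to the binary policy $(z,\mathbf 1-z)$. Let $\ell_j=\sum_\omega\mu_0(\omega)z_\omega\omega_j$. Every product has prior mean $4/3$, so camp 1 receives
$$\frac13\Big[\operatorname{med}(\ell_1,\ell_2,\ell_3)+\operatorname{med}\big(\tfrac43-\ell_1,\tfrac43-\ell_2,\tfrac43-\ell_3\big)\Big]=\frac49 .$$
This does not depend on $z$, so the constant profile is an NE. In it, the action is independent of the state, and the error is at least $2/3$. ∎

### A.4. Proof of Theorem 4

Let $\Omega=\{1,\dots,d\}$ with the uniform prior, and let $\mathcal A=\Omega\cup\{0\}$. The receiver either names a state or takes the safe action $0$:
$$v(\omega,\omega)=1,\qquad v(\omega,0)=\frac34,\qquad v(\omega,a)=\frac a{4d}\quad\text{for }a\notin\{0,\omega\}.$$
Thus $\gamma\ge1/(4d)$. Naming a state of posterior probability $p$ can be optimal only if $p+(1-p)/4\ge3/4$, that is, only if $p\ge2/3$.

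Let $u_1(\omega,a)=-u_2(\omega,a)$ equal $1$ if $a=\omega$, and $0$ otherwise. Then $f_1^{\omega\omega'}(\alpha,\beta)\le-\min(\alpha,\beta)$. The integral defining $\kappa$ has absolute value at least $4$ at $\lambda=1/2$, so $\kappa=1$.

Assign disjoint sets of $k-1$ states to the members of camp 1. Each member uses a dedicated signal for each of her states, and her last signal for all other states. Members of camp 2 send a constant signal. The assigned states are revealed. At least two equally likely states remain pooled, and there the receiver takes action $0$. Camp 1's payoff is $m(k-1)/d$, and the error is $1-m(k-1)/d$.

A member of camp 2 cannot conceal the revealed states and already receives her best payoff in all other states. She has no profitable deviation.

Consider a member of camp 1. The others leave her a pool of $d-(m-1)(k-1)\ge2k$ states, each of probability $1/d$. Within this pool, each of her signals contributes at most $1/d$ to her payoff. A signal contributes nothing if its total probability within the pool exceeds $3/(2d)$, because no state then reaches posterior $2/3$. The pool has probability at least $2k/d$, so this happens for at least one of her $k$ signals. She therefore obtains at most $(k-1)/d$ from the pool, which her prescribed policy achieves. The profile is an NE. ∎
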